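# A minimax theorem on level sets without uniqueness of global minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** A special case of what we prove reads as follows. Let $X$ be a Hausdorff space, $Y$ a convex set, $\Phi:X\to\mathbf R$ a function, and $J:X\times Y\to\mathbf R$ a function which is concave in $Y$ and has no global minima in $X$. Suppose that, for all $\lambda>0$ and $y\in Y$, the function $J(\cdot,y)+\lambda\Phi$ is lower semicontinuous and inf-compact, and that its global minima form an acyclic set. Then
$$\sup_Y\inf_SJ=\inf_S\sup_YJ$$
whenever $\inf_X\Phi<r<\sup_X\Phi$ and $S$ is a closed set lying between $\Phi^{-1}(r)$ and $\Phi^{-1}(]-\infty,r])$. Our general result removes the uniqueness hypothesis from a theorem of Ricceri. Acyclicity is needed only at the almost optimal parameters of the dual problem. Even there it may fail on exceptional sets, for whose dimension we give sharp bounds.

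## 1. Introduction

We call a real function inf-compact (sup-compact) when all its sublevel (superlevel) sets are compact. A polytope is the convex hull of a non-empty finite set. It carries the Euclidean topology, and ri denotes its relative interior. We write $\dim$ for the covering dimension, with $\dim\emptyset=-1$, and $\tilde H^q$ for reduced Čech cohomology over a fixed field $\mathbf K$. A non-empty compact Hausdorff space is acyclic if all its groups $\tilde H^q$ vanish. Contractible compacta are examples.

Consider a non-empty topological space $X$, a non-empty convex set $Y$ in a real vector space, functions $J:X\times Y\to\mathbf R$ and $\Phi:X\to\mathbf R$, and an interval $I=]a,b[$ with $0\le a<b\le+\infty$. Let $M_{\lambda,y}$ be the set of global minima of $J(\cdot,y)+\lambda\Phi$, and let $M_{+\infty,y}=\emptyset$. With $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$, put
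$$\alpha=\sup_{y\in Y}\max\Big\{\inf_X\Phi,\sup_{M_{b,y}}\Phi\Big\},\qquad \beta=\inf_{y\in Y}\min\Big\{\sup_X\Phi,\inf_{M_{a,y}}\Phi\Big\}.$$
Let $\mathcal S_r$ be the family of all sets $S$ such that $\Phi^{-1}(r)\subseteq S\subseteq\Phi^{-1}(]-\infty,r])$.

By combining his results in [6] and [7], Ricceri obtained the following theorem.

THEOREM 1.A ([9], Theorem 2.1). - *Let $Y$ lie in a Hausdorff topological vector space, and let the functions $J(x,\cdot)$ be all concave, or all continuous and quasi-concave. Let $\Phi$ and all the functions $J(\cdot,y)$ be lower semicontinuous. Suppose that $J(\cdot,y)+\lambda\Phi$ is inf-compact and $M_{\lambda,y}$ is a singleton for every $(\lambda,y)\in I\times Y$. Then $\sup_Y\inf_SJ=\inf_S\sup_YJ$ for all $r\in]\alpha,\beta[$ and all closed $S\in\mathcal S_r$.*

For $C^{1,1}$ functions on small balls of a Hilbert space, the weak lower semicontinuity of $J(\cdot,y)$ was later removed in [10], by means of convexity. A perturbative form of the theorem of [7] appears in [11], and a two-function extension of one of Ricceri's minimax theorems appears in [5].

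When the parameter runs over a real interval, connected sets of minima can take the place of singletons (see [8]). For several parameters, Debreu [4] obtained saddle points of continuous functions on contractible polyhedra when the optimal sets are contractible. Bourgin [1] allowed some optimal sets to be non-acyclic, for a continuous function on a product of finite-dimensional compact convex bodies. These results do not cover the setting of Theorem 1.A, where $X$ is an arbitrary space, $J$ is not jointly continuous, and $Y$ may be non-compact and infinite-dimensional.

Theorem 2.1 below contains Theorem 1.A and improves it in four respects.

1. Singletons are replaced by acyclic sets, and non-acyclic sets are allowed on exceptional sets of parameters. The bounds on the dimension of the exceptional sets are sharp in every degree.
2. This condition is imposed only at the parameters where the dual function is close to its supremum.
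3. No semicontinuity is asked of $\Phi$, nor of $J(\cdot,y)$ when $a=0$. The two alternatives on $J(x,\cdot)$ are replaced by one weaker condition.
4. If an optimal multiplier exists, or under a compactness condition in $Y$, the equality holds on every $S\in\mathcal S_r$, closed or not.

Instead of treating $\lambda$ and $y$ one after the other, as in [9], we treat them together, although the Lagrangian need not be quasi-concave in $(\lambda,y)$. The topological tool is Sklyarenko's refinement [12] of the Vietoris-Begle theorem. The idea of allowing non-acyclic sets in a minimax theorem goes back to [1].

## 2. Results

We keep the notation of the Introduction. A real function on a convex set is called *admissible* if its restriction to each closed segment is quasi-concave, lower semicontinuous, and continuous except possibly at the endpoints. Concave functions are admissible, and so are continuous quasi-concave functions.

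A set $M\subseteq X$ is *Hausdorff in $X$* if distinct points of $M$ have disjoint neighbourhoods in $X$. This is automatic if $X$ is Hausdorff or $M$ is a singleton.

Given $r\in\mathbf R$, put
$$L(x,\lambda,y)=J(x,y)+\lambda(\Phi(x)-r),\qquad m(\lambda,y)=\inf_XL(\cdot,\lambda,y),\qquad v=\sup_{I\times Y}m .$$
We shall use three hypotheses.

$(h_1)$ $J(x,\cdot)$ is admissible for every $x\in X$.

$(h_2)$ $J(\cdot,y)+\lambda\Phi$ is lower semicontinuous and inf-compact for every $(\lambda,y)\in I\times Y$.

$(h_3)$ There is a real $c<v$ such that, with $A=\{(\lambda,y)\in I\times Y:m(\lambda,y)>c\}$, the set $M_{\lambda,y}$ is Hausdorff in $X$ for all $(\lambda,y)\in A$, and each finite subset of $Y$ lies in a polytope $P\subseteq Y$ satisfying
$$\dim\{(\lambda,y)\in A\cap(I\times P):\tilde H^q(M_{\lambda,y})\ne0\}<\dim P-q\qquad(0\le q\le\dim P).\tag{2.1}$$

In particular, (2.1) holds for every $P$ if $M_{\lambda,y}$ is acyclic for all $(\lambda,y)\in A$.

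THEOREM 2.1. - *Assume $(h_1)$, $(h_2)$ and $(h_3)$. Then*
$$v=\min_X\sup_{I\times Y}L.\tag{2.2}$$
*Moreover, the following assertions hold.*

*(i) Let $\alpha<r<\beta$. Let $S\in\mathcal S_r$ be closed, and let $J(\cdot,y)_{|S}$ be lower semicontinuous for all $y\in Y$, which is automatic if $a=0$. Then*
$$\sup_Y\inf_SJ=\inf_S\sup_YJ=v.\tag{2.3}$$

*(ii) If $\sup_Ym(\lambda^*,\cdot)=v$ for some $\lambda^*\in I$, then (2.3) holds for every $S\in\mathcal S_r$.*

*(iii) Let $\alpha<r\le\beta$. Suppose that, for some topology on $Y$, all the functions $J(x,\cdot)$ are upper semicontinuous and $J(x_0,\cdot)$ is sup-compact for some $x_0$ with $\Phi(x_0)\le r$. Then there are $x^*\in\Phi^{-1}(r)$ and $y^*\in Y$ such that*
$$J(x^*,y)\le v\le J(x,y^*)\quad\text{for all }y\in Y,\ x\in\Phi^{-1}(]-\infty,r]).\tag{2.4}$$
*In particular, (2.3) holds for every $S\in\mathcal S_r$.*

Theorem 1.A is a special case of (i).

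We prepare the proof in a more general setting. Let $Z=Z_1\times\dots\times Z_k$ be a product of non-empty convex sets, and let $f:X\times Z\to\mathbf R$ satisfy the following condition.

$(F)$ $f(x,z)=\sum_{i=1}^kf_i(x,z_i)$, each $f_i(x,\cdot)$ is admissible, and each $f(\cdot,z)$ is lower semicontinuous and inf-compact.

Put $\mu(z)=\min_Xf(\cdot,z)$, and let $N_z$ be the set where this minimum is attained. A *box* is a product of polytopes $P_i\subseteq Z_i$. If $B$ is a box, the quasi-concavity of the summands gives
$$f(x,z)\ge\min\{f(x,w):w\text{ is a vertex of }B\}\qquad(x\in X,\ z\in B).\tag{2.5}$$

The first lemma is of Berge's type (compare [8], Proposition 1).

LEMMA 2.1. - *Assume $(F)$. Then $\mu$ is lower semicontinuous on every segment of $Z$. If $P,Q$ are boxes with $Q\subseteq\operatorname{ri}P$, then $f$ is lower semicontinuous on $X\times Q$, $\mu$ is continuous on $Q$, and the set $\Gamma_Q=\{(x,z)\in X\times Q:x\in N_z\}$ is compact.*

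PROOF. Let $z,u\in Z$ and $s<\mu(z)$. For $t\in]0,1]$, put
$$B_t=\prod_i[z_i,z_i+t(u_i-z_i)],\qquad C_t=\{x\in X:f(x,w)\le s\text{ for some }w\in B_t\}.$$
By (2.5), $C_t$ is a finite union of closed compact sets, and it shrinks as $t$ decreases. No $x$ belongs to all the $C_t$, because $f(x,z)>s$ and each $f_i(x,\cdot)$ is lower semicontinuous on segments. Hence some $C_t$ is empty, and so $\mu>s$ on $[z,z+t(u-z)]$. This proves the first assertion.

Next, an admissible function $\varphi$ on $Z_i$ is upper semicontinuous on $\operatorname{ri}P_i$. Indeed, let $w\in\operatorname{ri}P_i$ be in the closure of the convex set $C=\{u\in\operatorname{ri}P_i:\varphi(u)\ge s\}$, and take $u\in\operatorname{ri}C$. If $u\neq w$, then $[u,w[\subseteq C$ and this segment can be prolonged beyond $w$ in $P_i$. So $\varphi(w)\ge s$ by continuity. It follows that each $f(x,\cdot)$, and hence $\mu$, is upper semicontinuous on $Q$.

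Now let $z\in Q$ and $f(x_0,z)>s$. Let $B_i$ be the convex hull of $z_i$ and of the points $z_i\pm\varepsilon e$, where $e$ runs over a basis of the direction space of $P_i$. For small $\varepsilon>0$, the box $B=\prod_iB_i$ is a neighbourhood of $z$ in $P$, and $f(x_0,w)>s$ at each of its vertices. These finitely many inequalities persist for $x$ in a neighbourhood $O$ of $x_0$. By (2.5), $f>s$ on $O\times B$. Thus $f$ is lower semicontinuous on $X\times Q$.

Consequently $\Gamma_Q=\{f-\mu\le0\}$ is closed in $X\times Q$. By (2.5), it lies in $D\times Q$, where $D$ is the union of the compact sets $\{f(\cdot,w)\le\max_Q\mu\}$ over the vertices $w$ of $Q$. So $\Gamma_Q$ is compact. Finally, $\{z\in Q:\mu(z)\le s\}$ is the projection of the compact set $\Gamma_Q\cap\{f\le s\}$, and is therefore closed. $\triangle$

The second lemma rests on a form of Sklyarenko's theorem [12]. We include the argument, since we impose conditions only in degrees less than $d$.

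LEMMA 2.2. - *Let $U\subseteq\mathbf R^d$, $d\ge1$, be open and bounded, and let $z^*\in U$. Let $\Gamma$ be a compact Hausdorff space and $\pi:\Gamma\to\overline U$ a continuous surjection such that*
$$\dim\{z\in U:\tilde H^q(\pi^{-1}(z))\neq0\}<d-q-1\qquad(0\le q<d).$$
*Let $V:\Gamma\to\mathbf R^d$ be continuous, with*
$$(1-t)V(\gamma)+t(z^*-\pi(\gamma))\ne0\quad\text{for all }t\in[0,1],\ \gamma\in\pi^{-1}(\partial U).\tag{2.6}$$
*Then $V$ has a zero.*

PROOF. We use the following standard facts on cohomology with compact supports (see [2], Chapters II and IV).

- The functor $H_c^p(U;\cdot)$ commutes with direct limits of sheaves.
- If $T\subseteq U$ is locally closed and $\mathbf K_T$ is the constant sheaf on $T$ extended by zero, then $H^p_c(U;\mathbf K_T)=H^p_c(T;\mathbf K)$. This group vanishes for $p>\dim T$.
- For the proper map $\pi:\Omega=\pi^{-1}(U)\to U$, the stalk of $R^q\pi_*\mathbf K$ at $z$ is $H^q(\pi^{-1}(z))$. The Leray spectral sequence $E_2^{p,q}=H^p_c(U;R^q\pi_*\mathbf K)$ converges to $H_c^{p+q}(\Omega;\mathbf K)$.

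We first show that $H^p_c(U;\mathcal G)=0$ whenever $\mathcal G$ is a sheaf of $\mathbf K$-vector spaces whose stalks vanish outside a set $E$ with $\dim E<p$. By the first fact, we may suppose that $\mathcal G$ is generated by finitely many local sections. By induction and the long exact sequence, we may suppose that it is generated by one. Then $\mathcal G\cong\mathbf K_T$, where $T\subseteq E$ is the locally closed set on which the germ of that section is non-zero. The second fact now applies.

The stalks of $(\pi_*\mathbf K)/\mathbf K$ are the groups $\tilde H^0(\pi^{-1}(z))$. Hence $H_c^{d-1}(U;(\pi_*\mathbf K)/\mathbf K)=0$, and $H^d_c(U;\mathbf K)\to E_2^{d,0}$ is injective. Likewise $E_2^{d-q-1,q}=0$ for all $q\ge1$. So all the differentials arriving at the position $(d,0)$ vanish, and $E_2^{d,0}\to H^d_c(\Omega;\mathbf K)$ is injective. The composition of these two injections is
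$$\pi^*:H^d(\overline U,\partial U)\to H^d(\Gamma,\pi^{-1}(\partial U)).$$

The map $j(z)=z^*-z$, from $(\overline U,\partial U)$ to $(\mathbf R^d,\mathbf R^d\setminus\{0\})$, has degree $\pm1$. So it induces a non-zero homomorphism on $H^d$. By (2.6), $V$ and $j\circ\pi$ are homotopic as maps of pairs, whence $V^*=\pi^*j^*\ne0$. If $V$ had no zero, it would factor through the pair $(\mathbf R^d\setminus\{0\},\mathbf R^d\setminus\{0\})$, and $V^*$ would vanish. $\triangle$

The third lemma produces a saddle point on a whole box from information on the set $\{\mu>c\}$ alone. Partitions of unity are used in the manner of Browder [3].

LEMMA 2.3. - *Assume $(F)$. Let $P,Q$ be boxes with $Q\subseteq\operatorname{ri}P$, let $d=\dim Q$, and let $c<\max_Q\mu$. Suppose that $N_z$ is Hausdorff in $X$ for all $z\in Q$ with $\mu(z)>c$, and that*
$$\dim\{z\in Q:\mu(z)>c,\ \tilde H^q(N_z)\ne0\}<d-q-1\qquad(0\le q<d).\tag{2.7}$$
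*Then there is $(x,z)\in\Gamma_Q$ such that $f(x,u)\le f(x,z)$ for all $u\in Q$.*

PROOF. The case $d=0$ is trivial. Otherwise, identify the affine hull of $Q=\prod_iQ_i$ with $\mathbf R^d$. Since $\mu$ is continuous on $Q$, we can choose $z^*\in\operatorname{ri}Q$ and $c'$ with $c<c'<\mu(z^*)$. Put
$$U=\{z\in\operatorname{ri}Q:\mu(z)>c'\},\qquad\Gamma=\{(x,z)\in\Gamma_Q:z\in\overline U\},\qquad\pi(x,z)=z.$$
The space $\Gamma$ is compact by Lemma 2.1. It is Hausdorff because $N_z$ is Hausdorff in $X$ for all $z\in\overline U$. By (2.7), $\pi$ satisfies the hypothesis of Lemma 2.2.

Suppose that the conclusion fails. For $1\le i\le k$ and $u\in\operatorname{ri}Q_i$, put
$$W_{i,u}=\{(x,z)\in\Gamma:f_i(x,u)>f_i(x,z_i)\}.$$
On $\Gamma$ we have $f_i(x,u)-f_i(x,z_i)=f(x,z')-\mu(z)$, where $z'$ is obtained from $z$ by replacing $z_i$ with $u$. So $W_{i,u}$ is open, by Lemma 2.1.

These sets cover $\Gamma$. Indeed, for $(x,z)\in\Gamma$ there is $u\in Q$ with $f(x,u)>f(x,z)$. Then $f_i(x,u_i)>f_i(x,z_i)$ for some $i$, and lower semicontinuity on segments allows us to move $u_i$ into $\operatorname{ri}Q_i$.

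The closed set $\Gamma_0=\{(x,z)\in\Gamma:\mu(z)=c'\}$ is covered by the $k$ sets $W_{i,z_i^*}$ alone, since at its points
$$f(x,z^*)\ge\mu(z^*)>c'=f(x,z).$$
Therefore the sets $W_{i,z_i^*}$, together with all the sets $W_{i,u}\setminus\Gamma_0$, form an open cover of $\Gamma$. Take a finite subcover, with labels $(i_j,u_j)$, and a subordinate partition of unity $\{\varphi_j\}$. Define a continuous map $V=(V_1,\dots,V_k):\Gamma\to\mathbf R^d$ by
$$V_i(x,z)=\sum_{j:\,i_j=i}\varphi_j(x,z)(u_j-z_i).$$

The map $V$ has no zero. To see this, fix $(x,z)$ and choose $i$ such that $\sigma_i:=\sum_{j:\,i_j=i}\varphi_j(x,z)>0$. Then $V_i(x,z)=\sigma_i(\bar u-z_i)$, where $\bar u$ is a convex combination of points $u_j$ satisfying $f_i(x,u_j)>f_i(x,z_i)$. By quasi-concavity, $f_i(x,\bar u)>f_i(x,z_i)$, and so $\bar u\ne z_i$.

This also gives (2.6) for $t=0$. Let $t\in]0,1]$ and $z\in\partial U$. There are two cases.

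- If $\mu(z)=c'$, then $V_i(x,z)=\sigma_i(z_i^*-z_i)$ with $\sigma_i\ge0$ for every $i$. Since $z\neq z^*$, (2.6) follows.
- Otherwise $z_i\notin\operatorname{ri}Q_i$ for some $i$. Take a linear functional $\ell$ with $\ell(u-z_i)>0$ for all $u\in\operatorname{ri}Q_i$. Then $\ell(V_i(x,z))\ge0$ and $\ell(z_i^*-z_i)>0$, and (2.6) follows again.

So Lemma 2.2 gives a zero of $V$, which is a contradiction. $\triangle$

We can now prove an unconstrained minimax theorem. Already for $k=1$ it extends Theorems 1.1 and 1.2 of [7].

THEOREM 2.2. - *Assume $(F)$ and let $c<\sup_Z\mu$. Suppose that $N_z$ is Hausdorff in $X$ whenever $\mu(z)>c$, and that each finite subset of $Z$ lies in a box $P$ such that*
$$\dim\{z\in P:\mu(z)>c,\ \tilde H^q(N_z)\ne0\}<\dim P-q-1\qquad(0\le q<\dim P).$$
*Then $\sup_Z\inf_Xf=\min_X\sup_Zf$.*

PROOF. Put $\nu=\sup_Z\mu$. We may suppose $\nu<+\infty$. We must show that the closed compact sets $G_z=\{x\in X:f(x,z)\le\nu\}$, $z\in Z$, have a common point.

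Fix $z_0$ with $\mu(z_0)>c$, and let $P$ be a box as in the statement which contains $z_0$. Choose $\bar z\in\operatorname{ri}P$ and put
$$P_t=\bar z+t(P-\bar z)\qquad(0<t<1).\tag{2.8}$$
These boxes increase with $t$, lie in $\operatorname{ri}P$, and have the same dimension as $P$. By the first assertion of Lemma 2.1, $\max_{P_t}\mu>c$ for $t$ close to $1$. For such $t$, Lemma 2.3 shows that $\bigcap_{z\in P_t}G_z\ne\emptyset$.

By compactness, some $x$ satisfies $f(x,\cdot)\le\nu$ on all the $P_t$. By lower semicontinuity on segments, this inequality holds on $P$. Since $P$ can be chosen to contain any given finite set, the family $\{G_z\}$ has the finite intersection property, and the conclusion follows. $\triangle$

PROOF OF THEOREM 2.1. The function $L$ satisfies $(F)$ on $Z=I\times Y$, with summands $\lambda(\Phi(x)-r)$ and $J(x,y)$. Consider the boxes $[\lambda_1,\lambda_2]\times P$, with $\lambda_1<\lambda_2$ in $I$ and $P$ as in $(h_3)$. They have dimension $\dim P+1$, so Theorem 2.2 applies and gives (2.2).

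If $S\in\mathcal S_r$, then $L(x,\lambda,y)\le J(x,y)$ for $x\in S$. Hence
$$v\le\sup_Y\inf_SJ\le\inf_S\sup_YJ.\tag{2.9}$$
Thus, in (i) and (ii), we may suppose $v<+\infty$, and it suffices to find $x\in S$ with $J(x,\cdot)\le v$ on $Y$.

*Proof of (i).* If $a=0$, then $J(\cdot,y)=\sup_{\lambda\in I}L(\cdot,\lambda,y)$ on $S$. So $J(\cdot,y)_{|S}$ is indeed lower semicontinuous in this case.

*Step 1. For each $y\in Y$, the concave function $m(\cdot,y)$ is neither non-increasing nor non-decreasing on $I$.* (Here $\alpha$ and $\beta$ play the same role as in [6].)

Suppose that it is non-increasing, and put $s=m(a,y)$. Let $\lambda\in I$ and $x_\lambda\in M_{\lambda,y}$. For $a<\lambda'<\lambda$ and $x\in X$, we have
$$L(x_\lambda,\lambda,y)=m(\lambda,y)\le m(\lambda',y)\le L(x,\lambda',y).$$
Taking $x=x_\lambda$ gives $\Phi(x_\lambda)\le r$. Letting $\lambda'\to a$ gives $m(\lambda,y)\le s$. So $s$ is finite, and $L(x_\lambda,\lambda'',y)\le s$ for all $\lambda''\ge\lambda$.

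The closed compact sets $\{L(\cdot,\lambda'',y)\le s\}$, $\lambda''\in I$, therefore have the finite intersection property. Let $\bar x$ be a common point. Letting $\lambda''\to a$, we find $L(\bar x,a,y)=s$. Thus $\bar x\in M_{a,y}$ and $\Phi(\bar x)\le r$, which contradicts $r<\beta$.

If $b<+\infty$ and $m(\cdot,y)$ is non-decreasing, the symmetric argument gives $\bar x\in M_{b,y}$ with $\Phi(\bar x)\ge r$, which contradicts $r>\alpha$. If $b=+\infty$, then $m(\lambda,y)\to-\infty$ as $\lambda\to+\infty$, because $r>\inf_X\Phi$.

*Step 2. Confinement of the multiplier.* Fix $(\lambda_0,y_0)\in A$ and a polytope $P\ni y_0$ as in $(h_3)$. Define $P_t\subseteq\operatorname{ri}P$ as in (2.8). By Lemma 2.1, each $m(\lambda,\cdot)$, $\lambda\in I$, is continuous on $P_t$, and $\max_{P_t}m(\lambda_0,\cdot)>c$ for $t$ close to $1$. Fix such a $t$.

By Step 1, for each $y\in P_t$ there are $\lambda'<\lambda''$ in $I$ with $m(\lambda',y)<m(\lambda'',y)$. The inequality persists for all $u$ in a neighbourhood of $y$ in $P_t$. For these $u$ and for $a<\lambda\le\lambda'$, concavity gives $m(\lambda,u)<m(\lambda'',u)$. Hence each $x\in M_{\lambda,u}$ satisfies $L(x,\lambda,u)<L(x,\lambda'',u)$, that is, $\Phi(x)>r$.

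Cover $P_t$ by finitely many such neighbourhoods, and argue symmetrically near $b$. We obtain $\lambda_1<\lambda_0<\lambda_2$ in $I$ such that
$$\Phi>r\ \text{ on }M_{\lambda_1,y},\qquad\Phi<r\ \text{ on }M_{\lambda_2,y}\qquad\text{for all }y\in P_t.\tag{2.10}$$

*Step 3. Conclusion.* Since $I$ is open, the box $Q=[\lambda_1,\lambda_2]\times P_t$ lies in the relative interior of a box of $I\times Y$. Lemma 2.3 gives $(\lambda,y)\in Q$ and $x\in M_{\lambda,y}$ such that $(\lambda,y)$ maximizes $L(x,\cdot,\cdot)$ on $Q$. If $\Phi(x)>r$, then $\lambda=\lambda_2$. If $\Phi(x)<r$, then $\lambda=\lambda_1$. Both cases contradict (2.10). So $x\in\Phi^{-1}(r)\subseteq S$, and $J(x,\cdot)\le m(\lambda,y)\le v$ on $P_t$.

For $u\in Y$, the set $G_u=\{x\in S:J(x,u)\le v\}$ is closed and lies in the compact set $\{L(\cdot,\lambda_0,u)\le v\}$. We have shown that $\bigcap_{u\in P_t}G_u\neq\emptyset$ for $t$ close to $1$. Exactly as in the proof of Theorem 2.2, we deduce first that $\bigcap_{u\in P}G_u\ne\emptyset$ and then that $\bigcap_{u\in Y}G_u\ne\emptyset$. This proves (i).

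*Proof of (ii).* Let $x^*$ attain the minimum in (2.2). The affine function
$$\lambda\mapsto\sup_YJ(x^*,\cdot)+\lambda(\Phi(x^*)-r)$$
is at most $v$ on the open interval $I$, and is at least $\sup_Ym(\lambda^*,\cdot)=v$ at $\lambda^*$. It is therefore constant. So $\Phi(x^*)=r$ and $\sup_YJ(x^*,\cdot)=v$. The point $x^*$ belongs to every $S\in\mathcal S_r$.

*Proof of (iii).* Let $\overline I$ be the closure of $I$ in $\mathbf R$. The function $m:\overline I\times Y\to[-\infty,+\infty[$ is upper semicontinuous. Consider the non-empty closed set where $m\ge c$. At its points, $y$ belongs to the compact set $T=\{J(x_0,\cdot)\ge c\}$.

The coordinate $\lambda$ is bounded there too. Indeed, since $r>\alpha$, there is $x_1$ with $\Phi(x_1)<r$, and
$$\lambda(r-\Phi(x_1))\le\max_TJ(x_1,\cdot)-c.$$
So the set $\{m\ge c\}$ is compact, and $m$ attains its maximum over $\overline I\times Y$ at some $(\lambda^*,y^*)$. In particular, $v\le m(\lambda^*,y^*)<+\infty$.

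Let $x^*$ attain the minimum in (2.2). Then $L(x^*,\cdot,\cdot)\le v$ on $\overline I\times Y$, whence
$$v=m(\lambda^*,y^*)=L(x^*,\lambda^*,y^*).$$
Thus $x^*\in M_{\lambda^*,y^*}$, and $\lambda^*$ maximizes $L(x^*,\cdot,y^*)$ on $\overline I$. If $\Phi(x^*)<r$, then $\lambda^*=a$, and so $\beta<r$. If $\Phi(x^*)>r$, then $\lambda^*=b<+\infty$, and so $\alpha>r$. Hence $\Phi(x^*)=r$, and (2.4) follows. $\triangle$

If one keeps uniqueness and the dual problem has a solution, the set $A$ can be reduced to the set of exact solutions. When $J(x,\cdot)$ is concave, this is a familiar principle of Lagrangian duality. The next theorem shows that it remains true under $(h_1)$.

THEOREM 2.3. - *Assume $(h_1)$ and $(h_2)$. Suppose that $m$ attains its supremum over $I\times Y$, and that $M_{\lambda,y}$ is a singleton at every point of $I\times Y$ where $m=v$. Then (2.4) holds for some $x^*\in\Phi^{-1}(r)$ and $y^*\in Y$. In particular, (2.3) holds for every $S\in\mathcal S_r$.*

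PROOF. Let $m(\lambda^*,y^*)=v$, with $\lambda^*\in I$, and let $M_{\lambda^*,y^*}=\{x^*\}$. It suffices to show that $L(x^*,\cdot,\cdot)\le v$ on $I\times Y$. Indeed, since $I$ is open, this forces $\Phi(x^*)=r$, and (2.4) follows.

Suppose the contrary. By the additive form of $L$, the value $v$ can be exceeded by changing only one of the variables $\lambda,y$. Parametrize the corresponding segment by $t\in[0,1]$, starting from $(\lambda^*,y^*)$, and let $F(x,t)$ be the restriction of $L$ to it. Each $F(x,\cdot)$ is admissible, and
$$F(x^*,0)=v<F(x^*,1),\qquad\min_XF(\cdot,t)\le v\quad(0\le t\le1).$$
By admissibility, there is $s\in[0,1[$ such that $F(x^*,\cdot)=v$ on $[0,s]$ and $F(x^*,\cdot)>v$ on $]s,1]$.

The set $C=\{F(\cdot,1)\le v\}$ is non-empty, closed and compact, and $x^*\notin C$. If $x\notin C\cup\{x^*\}$, then $F(x,\cdot)>v$ at both endpoints, and hence on $[0,1]$. So the function $\psi(t)=\min_CF(\cdot,t)$ satisfies $\psi\le v$ on $]s,1]$, while $\psi(0)>v$.

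By Lemma 2.1, applied to $C$, $\psi$ is lower semicontinuous on $[0,1]$. It is also upper semicontinuous on $]0,1[$, being an infimum of continuous functions there. Therefore $\tau=\min\{t:\psi(t)\le v\}$ lies in $]0,s]$, and $\psi(\tau)=v$. Thus $\min_XF(\cdot,\tau)=v$, and this minimum is attained both at $x^*$ and at a point of $C$. This contradicts the hypothesis. $\triangle$

We turn to some consequences of Theorem 2.1. In the first, the numbers $\alpha,\beta$, which are uniform in $y$, give way to numbers depending on a single function.

COROLLARY 2.1. - *Assume $(h_1)$ and $(h_2)$. Let $X$ be Hausdorff and let $M_{\lambda,y}$ be acyclic for all $(\lambda,y)\in I\times Y$. Put $g=\sup_{y\in Y}J(\cdot,y)$, and suppose that $X_0=\{g<+\infty\}$ is non-empty. Define $\alpha^*,\beta^*$ like $\alpha,\beta$, with $X_0$ in place of $X$ and $g$ in place of every $J(\cdot,y)$. Then (2.3) holds for all $r\in]\alpha^*,\beta^*[$ and all $S\in\mathcal S_r$.*

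PROOF. For each $\lambda\in I$, Theorem 2.2 with $k=1$ gives
$$\sup_Ym(\lambda,\cdot)=\min_{X_0}\big(g+\lambda(\Phi-r)\big).$$
The sublevel sets of $g+\lambda\Phi$ are closed and compact. So Step 1 above applies to $g$ on $X_0$, and shows that this finite concave function of $\lambda$ is not monotone. Hence it attains its maximum in $I$, and Theorem 2.1 (ii) applies. $\triangle$

REMARK 2.1. - Corollary 2.1 adds to Theorem 1.A even when the minima are unique. For $X=\mathbf R$, $Y=[0,1]$, $I=]0,+\infty[$, $\Phi(x)=x^2$ and $J(x,y)=x^2-2xy+3y$, one has $\alpha=\beta=0$, whereas $]\alpha^*,\beta^*[\,=\,]0,1[$.

The next corollary concerns functions all of whose critical points are global minima. See [13] for the connectedness of the sublevel sets of such functions.

COROLLARY 2.2. - *Assume $(h_1)$. Let $X$ be a Euclidean space, and let $\Phi$ and all the $J(\cdot,y)$ be of class $C^1$. Suppose that, for each $(\lambda,y)\in I\times Y$, the function $J(\cdot,y)+\lambda\Phi$ is coercive and each of its critical points is a global minimum. Then (2.3) holds for all $r\in]\alpha,\beta[$ and all $S\in\mathcal S_r$.*

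PROOF. Let $h=J(\cdot,y)+\lambda\Phi$ and $\min h<s<t$. The compact set $h^{-1}([s,t])$ contains no critical point. By the classical deformation lemma, $\{h\le s\}$ is a retract of $\{h\le t\}$. For large $t$, the latter set contains a closed ball containing the former. So $\{h\le s\}$ is a retract of a ball, and hence is acyclic.

By the continuity of Čech cohomology, $M_{\lambda,y}=\bigcap_{s>\min h}\{h\le s\}$ is acyclic. Theorem 2.1 (i) gives (2.3) for the closed set $\Phi^{-1}(r)$. By (2.9), it then holds for every $S\in\mathcal S_r$. $\triangle$

When the minimax equality fails, Theorem 1.A yields one parameter with two global minima. If the sets of minima are, for instance, finite or countable, much more is true.

COROLLARY 2.3. - *Assume $(h_1)$ and $(h_2)$. Let $X$ be Hausdorff, let $Y$ have finite dimension $n$, and let $M_{\lambda,y}$ be totally disconnected for all $(\lambda,y)\in I\times Y$. Suppose that $\sup_Y\inf_SJ<\inf_S\sup_YJ$ for some $r$ and $S$ as in Theorem 2.1 (i). Then, for every $c<v$, the set*
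$$\{(\lambda,y)\in I\times Y:m(\lambda,y)>c\text{ and }M_{\lambda,y}\text{ has at least two points}\}$$
*has dimension at least $n$.*

PROOF. A non-empty totally disconnected compact Hausdorff space has $\tilde H^q=0$ for $q\ge1$, and has $\tilde H^0=0$ exactly when it is a singleton. Each finite subset of $Y$ lies in an $n$-dimensional polytope contained in $Y$. So, if the displayed set had dimension less than $n$, then $(h_3)$ would hold, and Theorem 2.1 (i) would give equality. $\triangle$

The remaining remarks show how far the hypotheses can be relaxed. In the first three, $n\ge1$, $Y=[-1,1]^n$, $I=]0,+\infty[$ and $r=0$.

REMARK 2.2. - For no $q\in\{0,\dots,n\}$ can the sign $<$ in (2.1) be replaced by $\le$. For $1\le q\le n$, let $X$ be the unit sphere of $\mathbf R^{q+1}$, with coordinates $x_0,\dots,x_q$, and put
$$\Phi(x)=x_0,\qquad J(x,y)=-x_0+\sum_{i=1}^qx_iy_i.$$
Then $\alpha=-1$ and $\beta=(1+q)^{-1/2}$. The set $M_{\lambda,y}$ is a singleton except on the $(n-q)$-dimensional set $\{\lambda=1,\ y_1=\dots=y_q=0\}$. There it is the whole sphere, whose reduced cohomology is concentrated in degree $q$. For $S=\Phi^{-1}(0)$, we have
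$$\sup_Y\inf_SJ=0<1=\inf_S\sup_YJ.$$
In particular, connectedness of the sets of minima does not suffice, even when $Y$ is an interval.

For $q=0$, take $X=\{-1,1\}\times\mathbf R$, $\Phi(\sigma,t)=t$ and $J(\sigma,t,y)=\sigma y_1+(t-1)^2/2$. Then $\alpha=-\infty$ and $\beta=1$. There are two minima on the $n$-dimensional subset $\{y_1=0\}$ of $I\times Y$, and one elsewhere. On $\Phi^{-1}(0)$, the two minimax values are $1/2$ and $3/2$.

REMARK 2.3. - In Theorem 2.3, "a singleton" cannot be replaced by "acyclic". Hence, in $(h_3)$, the set $A$ cannot be replaced by $\{m=v\}$. Take $n=q=1$ in Remark 2.2, and restrict the functions to the arc $X=\{x\in\mathbf R^2:\|x\|=1,\ x_0\ge-1/2\}$. We still have $\alpha<0<\beta$. Since the origin is interior to the convex hull of $X$, the only maximum point of $m$ is $(1,0)$, and $M_{1,0}=X$ is contractible. Yet the two minimax values on $\Phi^{-1}(0)$ are still $0$ and $1$.

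REMARK 2.4. - Theorem 2.1 contains the no-retraction theorem, which explains the use of algebraic topology in its proof. Suppose that $\rho$ retracts the closed unit ball $X$ of $\mathbf R^{n+1}$ onto its boundary. Put
$$\psi(x)=\tfrac12(1+\|x\|)\rho(x),\qquad\Phi=\psi_0,\qquad J(\cdot,y)=-\psi_0+\sum_{i=1}^ny_i\psi_i,$$
where $\psi_0,\dots,\psi_n$ are the components of $\psi$. All the sets $M_{\lambda,y}$ are singletons, except for $M_{1,0}=X$, and $v=0$. Then (2.2) gives a zero of $\psi$, which is impossible.

REMARK 2.5. - Neither of the two conditions on $S$ in Theorem 2.1 (i) can be dropped. Let $X$ be an infinite-dimensional Hilbert space with the weak topology, and let $Y$ be a dense affine hyperplane not containing $0$. Take $b=+\infty$, $r=1$, and
$$\Phi(x)=\|x\|^2,\qquad J(x,y)=\langle x,y\rangle-a\|x\|^2.$$
Then $(h_1)$, $(h_2)$ and $(h_3)$ hold, with unique minima, and $]\alpha,\beta[\,=\,]0,+\infty[$. If $a=0$ and $S$ is the unit sphere, which is not closed, the two minimax values are $0$ and $+\infty$. If $a=1$ and $S$ is the closed unit ball, on which $J(\cdot,y)$ is not lower semicontinuous, they are $-1$ and $0$.
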